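\documentclass{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\HH{\mathcal{H}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\SqM}{\bar{x}^2}
\newcommand{\MoS}{\overline{x^2}}

\begin{document}

\title{A Short Proof of the Evolution Equation for Descriptors in Open Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Monnoyer de Galland, Martin, Gerencs\'er and Hendrickx, which gives linear differential equations for the expected \emph{descriptors} of an open multi-agent system. It concerns non-negative descriptors with uniformly bounded initial means, on which events act in expectation through matrices that are non-expansive in a common norm. We give a short, self-contained proof by writing the expectation as a series over sequences of events. The coefficients of this series are bounded and independent of time, and it can be differentiated term by term. The same argument gives the inequality version of the theorem, for monotone norms. The only condition on the rates is that their total into and out of each system size is finite, so the original condition on rates within distance two can be dropped.
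\end{abstract}

\section{Introduction}
\label{sec:introduction}

When agents keep joining and leaving a multi-agent system, its state has no fixed dimension and in general does not converge. One can nevertheless follow a few statistics, or \emph{descriptors}, such as the empirical moments of the values held by the agents. The expected effect of a single event on such statistics is often linear and easy to compute. Passing from single events to continuous time takes more care, because neither the descriptors nor the event rates need be bounded.

This passage is made by Monnoyer de Galland, Martin, Gerencs\'er and Hendrickx in \cite[Theorem 1]{MMGH}, the general result on which their analysis of gossip rests. Their proof, in \cite[Appendix C]{MMGH}, consists of four lemmas and two propositions. It splits the evolution over a short interval according to whether zero, one or several events occur, bounds the remainder uniformly in the system size, and then identifies the expectation of the first-order term. The remainder involves pairs of successive events, which leads to an assumption on all rates within distance two of a given size. The conclusions of \cite{MMGH} suggest that part of this assumption might be relaxed.

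\subsection{Contribution}

We give a proof that needs no small-time expansion and no remainder estimate. Once the sequence of past events is known, the law of the state does not depend on when they occurred. The quantity to be differentiated is therefore a series
\[
\sum_h p_h(t)\,y_h
\]
over such sequences $h$, where the $y_h$ are bounded constant vectors and each probability $p_h$ solves an explicit scalar differential equation. Differentiating term by term gives the theorem, and the Weierstrass M-test justifies doing so.

The whole proof consists of the two elementary lemmas of Section~\ref{sec:histories} and the argument following Theorem~\ref{thm:main}. It covers the equality and the inequality together, gives a continuous derivative at every time, and does not use the distance-two assumption. The rest of the paper is not needed for that proof. Section~\ref{sec:extensions} deduces the extensions to affine updates and infinite sums, and Section~\ref{sec:applications} recovers the two gossip theorems of \cite{MMGH}.

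\subsection{Other works on evolution equations for jump processes}

With finitely many discrete states, equations of the same form are obtained from Dynkin's formula for stochastic hybrid systems, see \textit{e.g.}, \cite[Lemma 2]{YatesKaul}. With unbounded rates, Kolmogorov's forward equation goes back to Feller \cite{Feller}. The general version in \cite[Theorem 3]{FMS} holds at almost every time for probabilities of sets on which the rates are bounded, whereas we need unbounded functions and every time. We use none of these results.

The ingredients of our proof are classical. Expanding the law of a Markov chain over its possible paths refines Feller's expansion in the number of jumps. It is developed in \cite{Helbing}, where it is attributed to Empacher, and reviewed in \cite{WeberFrey}. Obtaining uniform convergence from the monotonicity of exponentially weighted probabilities is a device from the textbook proof of the forward equation \cite[Section 2.8]{Norris}. Finally, sequences of events already appear in \cite[Appendix C.1]{MMGH} under the name of \emph{event orders}, where they serve to bound the descriptors, and our bound on $y_h$ is the same argument. The simplification comes from observing that this decomposition also yields the derivative.

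\section{System description and preliminaries}
\label{sec:description}

\subsection{Evolution of the system}

We work with the general model of \cite[Section 3]{MMGH}. The state $S(t)=(n(t),x(t))$ lies in a measurable space $E$, and $n(t)\in\N$ is its \emph{size}. There is a countable set $\Xi$ of event types. Each $\epsilon\in\Xi$ has a source size $s_\epsilon$, an arrival size $a_\epsilon$, a Poisson clock of rate $\lambda_\epsilon$, and a Markov kernel $P_\epsilon$ from states of size $s_\epsilon$ to states of size $a_\epsilon$. The case $a_\epsilon=s_\epsilon$ is allowed. The clocks are independent of each other and of $S(0)$.

If the clock of $\epsilon$ ticks while the state $S$ has size $s_\epsilon$, an \emph{event} occurs: $S$ is replaced by a fresh draw $S^+$ from $P_\epsilon(S,\cdot)$. All other ticks are ignored, and trajectories are right-continuous. The total rates out of and into size $j$ are
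\[
q_j:=\sum_{\epsilon:s_\epsilon=j}\lambda_\epsilon,
\qquad
r_j:=\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon,
\]
and every $q_j$ is supposed finite. As in \cite[Theorem 1]{MMGH}, explosion is not excluded. If events accumulate at a finite time, the process is killed at that time, and from then on $n(t)=j$ holds for no $j$.

A \emph{descriptor} is a measurable function $f:E\to\R_+^d$. We write $\pi_j(t)=\P(n(t)=j)$ and $F_j(t)=\E[f(S(t))\mid n(t)=j]$. The product $F_j(t)\pi_j(t)$ is understood as $0$ when $\pi_j(t)=0$.

\subsection{Histories}
\label{sec:histories}

A \emph{history} is a finite sequence $h=(i,\epsilon_1,\dots,\epsilon_k)$, with $k\geq0$, such that $\pi_i(0)>0$, $s_{\epsilon_1}=i$, and $s_{\epsilon_{m+1}}=a_{\epsilon_m}$ for $1\leq m<k$. It \emph{ends} at size $a_{\epsilon_k}$, or at size $i$ if $k=0$. Let $\HH_j$ be the countable set of histories ending at $j$. For $h\in\HH_{s_\epsilon}$, let $h\epsilon$ be the history obtained by appending $\epsilon$ to $h$.

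The initial size and the types of the events up to time $t$ form a random history $H(t)$, and we set $p_h(t):=\P(H(t)=h)$. We also attach to each history a probability law $\nu_h$ on $E$ and a vector $y_h\in[0,\infty]^d$, neither of which depends on time:
\[
\nu_{(i)}:=\text{law of $S(0)$ given $n(0)=i$},
\qquad
\nu_{h\epsilon}:=\nu_hP_\epsilon,
\qquad
y_h:=\int f\,d\nu_h .
\]
The first lemma separates the effect of the events from their timing.

\begin{lemma}
\label{lem:series}
For all $j$ and $t\geq0$,
\begin{equation}
\label{eq:series}
\pi_j(t)=\sum_{h\in\HH_j}p_h(t),
\qquad
F_j(t)\pi_j(t)=\sum_{h\in\HH_j}p_h(t)\,y_h .
\end{equation}
\end{lemma}
\begin{proof}
The history $H(t)$ is determined by $n(0)$ and the clocks. Conditionally on these, $S(0)$ has law $\nu_{(n(0))}$, and $S(t)$ is obtained from it by applying in turn the kernels listed in $H(t)$. Hence $S(t)$ has law $\nu_h$ given $H(t)=h$. The sets $\{H(t)=h\}$ with $h\in\HH_j$ partition $\{n(t)=j\}$, which gives \eqref{eq:series}.
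\end{proof}

The second lemma concerns only the timing.

\begin{lemma}
\label{lem:timing}
Every $p_h$ is continuously differentiable. For histories $(j)$ and $h\epsilon$ in $\HH_j$,
\begin{equation}
\label{eq:timing}
p_{(j)}'=-q_j\,p_{(j)},
\qquad
p_{h\epsilon}'=\lambda_\epsilon\,p_h-q_j\,p_{h\epsilon}.
\end{equation}
Moreover, for all $j$ and $T\geq0$,
\begin{equation}
\label{eq:Mtest}
\sum_{h\in\HH_j}\ \max_{0\leq t\leq T}p_h(t)\leq e^{q_jT}.
\end{equation}
\end{lemma}
\begin{proof}
Let $e_j(t):=e^{-q_jt}$ for $t\geq0$. Starting from size $j$, no event occurs for a duration $t$ with probability $e_j(t)$. If $s_\epsilon=j$, the next event has type $\epsilon$ and comes after a delay $t$ with density $\lambda_\epsilon e_j(t)$. Since the clocks are memoryless, the history $h=(i,\epsilon_1,\dots,\epsilon_k)$ thus has probability
\[
p_h=\pi_i(0)\,\lambda_{\epsilon_1}\cdots\lambda_{\epsilon_k}\;
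e_i*e_{a_{\epsilon_1}}*\dots*e_{a_{\epsilon_k}},
\]
where $*$ is convolution on $[0,\infty)$. These functions are continuous, and for $(j)$ and $h\epsilon$ in $\HH_j$ they satisfy
\[
e^{q_jt}p_{(j)}(t)=\pi_j(0),
\qquad
e^{q_jt}p_{h\epsilon}(t)=\lambda_\epsilon\int_0^te^{q_j\theta}p_h(\theta)\,d\theta .
\]
Differentiation gives \eqref{eq:timing}. The same identities show that $e^{q_jt}p_h(t)$ is non-decreasing for every $h\in\HH_j$. Thus $p_h(t)\leq e^{q_jT}p_h(T)$ on $[0,T]$, and summing over $\HH_j$ gives \eqref{eq:Mtest}.
\end{proof}

\section{The ODE satisfied by the descriptors}
\label{sec:ode}

\subsection{Linear updates}

Suppose that for each $\epsilon\in\Xi$ there is a matrix $A_\epsilon\in\R^{d\times d}$ such that, for all states $S$ of size $s_\epsilon$,
\begin{equation}
\label{eq:linear}
\E[f(S^+)\mid S,\epsilon]:=\int f(S')\,P_\epsilon(S,dS')=A_\epsilon f(S).
\end{equation}
This is relation (6) of \cite{MMGH}, written with the kernels. We fix a norm on $\R^d$ and use the induced norm on matrices. The first two assumptions, on the updates and on the initial state, are those of \cite{MMGH}.

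\begin{assumption}
\label{as:matrix}
$\norm{A_\epsilon}\leq1$ for all $\epsilon\in\Xi$.
\end{assumption}

\begin{assumption}
\label{as:initial}
For some $\bar F<\infty$, one has $\E[\norm{f(S(0))}\mid n(0)=j]\leq\bar F$ whenever $\pi_j(0)>0$.
\end{assumption}

The third is weaker than its counterpart in \cite{MMGH}, see Remark~\ref{rem:distance}.

\begin{assumption}
\label{as:rates}
The rates $q_j$ and $r_j$ are finite for every $j$.
\end{assumption}

Inequalities between vectors are coordinate-wise, and a norm is \emph{monotone} if $0\leq y\leq z$ implies $\norm{y}\leq\norm{z}$. Derivatives at $t=0$ are taken from the right. We can now state the main result, which contains \cite[Theorem 1]{MMGH}.

\begin{theorem}
\label{thm:main}
Suppose that \eqref{eq:linear} and Assumptions~\ref{as:matrix}--\ref{as:rates} hold. Then every $F_j\pi_j$ is finite and continuously differentiable on $[0,\infty)$, and
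\begin{equation}
\label{eq:main}
\frac{d}{dt}\big(F_j(t)\pi_j(t)\big)
=\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon\pi_{s_\epsilon}(t)A_\epsilon F_{s_\epsilon}(t)
-\sum_{\epsilon:s_\epsilon=j}\lambda_\epsilon\pi_j(t)F_j(t).
\end{equation}
If the norm is monotone and \eqref{eq:linear} is weakened to $\E[f(S^+)\mid S,\epsilon]\leq A_\epsilon f(S)$, the same conclusions hold with $\leq$ in \eqref{eq:main}.
\end{theorem}

\begin{proof}
We first show by induction on the length of $h$ that $\norm{y_h}\leq\bar F$. For $h=(i)$ this follows from Assumption~\ref{as:initial}. If it holds for $h$, then $f$ is $\nu_h$-integrable, and integrating \eqref{eq:linear} or its weakened form against $\nu_h$ gives
\begin{equation}
\label{eq:recursion}
y_{h\epsilon}=A_\epsilon y_h,
\qquad\text{respectively}\qquad
0\leq y_{h\epsilon}\leq A_\epsilon y_h .
\end{equation}
In both cases $\norm{y_{h\epsilon}}\leq\norm{A_\epsilon y_h}\leq\bar F$, where the second case uses monotonicity.

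Next, every history in $\HH_j$ other than $(j)$ is uniquely of the form $h\epsilon$ with $a_\epsilon=j$ and $h\in\HH_{s_\epsilon}$. Differentiating \eqref{eq:series} term by term using \eqref{eq:timing} therefore gives
\begin{equation}
\label{eq:exact}
(F_j\pi_j)'
=\sum_{\epsilon:a_\epsilon=j}\lambda_\epsilon\sum_{h\in\HH_{s_\epsilon}}p_h\,y_{h\epsilon}
\;-\;q_j\sum_{h\in\HH_j}p_h\,y_h .
\end{equation}
To justify this step, note that the norms of all terms on the right add up to at most $(r_j+q_j)\bar F$. By Fubini's theorem, \eqref{eq:exact} thus holds in integrated form on every interval $[0,t]$, and it suffices to check that its right-hand side is continuous. Each sum over $h$ has norm at most $\bar F$, and is continuous by \eqref{eq:Mtest} and the M-test. The sum over $\epsilon$ is then continuous by the M-test again, since its weights $\lambda_\epsilon$ add up to $r_j<\infty$.

Finally, by \eqref{eq:recursion} and \eqref{eq:series}, the sum over $\HH_{s_\epsilon}$ in \eqref{eq:exact} is equal to, respectively at most, $A_\epsilon F_{s_\epsilon}\pi_{s_\epsilon}$. The sum over $\HH_j$ equals $F_j\pi_j$. This proves both claims.
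\end{proof}

\begin{remark}
\label{rem:distance}
Besides our Assumption~\ref{as:rates}, \cite[Assumption 3]{MMGH} requires that $\sum_kq_k$ be finite over the sizes $k$ reachable from $j$ in one event, and that $\sum_kr_k$ be finite over the sizes from which $j$ is reachable in one event. This is a real restriction. Suppose that each agent leaves at rate $1$ and that, for every $k\geq1$, a group of $k$ agents arrives at rate $2^{-k}$. Then $q_j=j+1$ and $r_j\leq j+2$, so our assumption holds, whereas $\sum_{k>j}q_k=\infty$.
\end{remark}

\subsection{Affine updates and infinite sums}
\label{sec:extensions}

Arrivals typically lead to affine updates
\begin{equation}
\label{eq:affine}
\E[f(S^+)\mid S,\epsilon]=A_\epsilon f(S)+b_\epsilon .
\end{equation}
They are handled by adding a constant coordinate, as in \cite[Corollary 1]{MMGH}. We state explicitly the monotonicity condition that this reduction inherits from the linear case.

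\begin{corollary}
\label{cor:affine}
Suppose that \eqref{eq:affine} and Assumptions~\ref{as:initial} and \ref{as:rates} hold, and that the matrices
$\tilde A_\epsilon=\left(\begin{smallmatrix}A_\epsilon&b_\epsilon\\0&1\end{smallmatrix}\right)$
satisfy $\|\tilde A_\epsilon\|\leq1$ for a common norm on $\R^{d+1}$. Then \eqref{eq:main} holds with $A_\epsilon F_{s_\epsilon}(t)+b_\epsilon$ in place of $A_\epsilon F_{s_\epsilon}(t)$. If that norm is monotone, equality can be replaced by $\leq$ in both \eqref{eq:affine} and the conclusion.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $(f^\top,1)^\top$ and $\tilde A_\epsilon$, and keep the first $d$ coordinates. Assumption~\ref{as:initial} carries over by equivalence of norms.
\end{proof}

The derivation of \eqref{eq:exact} used only Assumption~\ref{as:rates} and the boundedness of the $y_h$. This identity can be summed over all sizes when the expected event rate is locally integrable, by the same use of Fubini's theorem as in \cite[Proposition 1]{MMGH}.

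\begin{proposition}
\label{prop:sum}
Suppose that Assumption~\ref{as:rates} holds and that $M:=\sup_h\norm{y_h}$ is finite, as is the case in Theorem~\ref{thm:main} and Corollary~\ref{cor:affine}. Suppose also that $W:=\sum_jq_j\pi_j$ is integrable on bounded intervals. Then, for every bounded real sequence $(w_j)$ and all $0\leq t_1\leq t_2$,
\[
\Big[\sum_jw_jF_j\pi_j\Big]_{t_1}^{t_2}
=\int_{t_1}^{t_2}\sum_jw_j(F_j\pi_j)'(t)\,dt .
\]
In particular, $\E f(S(t))=\sum_jF_j(t)\pi_j(t)$ satisfies
\begin{equation}
\label{eq:sum}
\Big[\E f(S(t))\Big]_{t_1}^{t_2}
=\int_{t_1}^{t_2}\sum_j\sum_{h\in\HH_j}p_h(t)
\sum_{\epsilon:s_\epsilon=j}\lambda_\epsilon(y_{h\epsilon}-y_h)\,dt .
\end{equation}
\end{proposition}
\begin{proof}
Summed over all $j$, the norms of the terms on the right of \eqref{eq:exact} add up to at most $2MW$. Fubini's theorem therefore allows exchanging the sum over $j$ with the integral. Taking $w_j=1$ and grouping the terms by $h$ gives \eqref{eq:sum}.
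\end{proof}

\section{Applications}
\label{sec:applications}

We now turn to the gossip model of \cite[Section 2]{MMGH}, in which each of the $n$ agents holds a real value $x_i$. At a \emph{gossip}, two agents chosen independently and uniformly both take the average of their values. At a \emph{departure}, a uniformly chosen agent leaves. At an \emph{arrival}, an agent joins with an independent value drawn from a fixed law of mean $0$ and variance $\sigma^2$. A \emph{replacement} is a departure followed at once by an arrival. Given $n(0)$, the initial values are independent draws from the same law. At most four event types leave or enter each size, so Assumption~\ref{as:rates} holds.

The descriptor is $X=(\SqM,\MoS)^\top$, where $\bar x=\frac1n\sum_ix_i$ and $\MoS=\frac1n\sum_ix_i^2$, with $X=0$ for an empty system. The \emph{disagreement} is $\Delta=\MoS-\SqM\geq0$. The next lemma, proved in Appendix~\ref{app:events}, restates the event computations and the bound of \cite[Section 2]{MMGH} for individual histories.

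\begin{lemma}
\label{lem:events}
Let $f=X$ and $h\in\HH_n$, and write $y_h=(u,v)^\top$ and $y_{h\epsilon}=(u^+,v^+)^\top$. Depending on the type of $\epsilon$,
\begin{align*}
&\text{gossip, } n\geq1: & u^+&=u, & v^+&=v-\frac{v-u}{n};\\
&\text{arrival, } n\geq0: & u^+&=\frac{n^2u+\sigma^2}{(n+1)^2}, & v^+&=\frac{nv+\sigma^2}{n+1};\\
&\text{departure, } n\geq2: & u^+&=u+\frac{v-u}{(n-1)^2}, & v^+&=v;\\
&\text{replacement, } n\geq1: & u^+&=\frac{n(n-2)u+v+\sigma^2}{n^2}, & v^+&=\frac{(n-1)v+\sigma^2}{n}.
\end{align*}
A departure from $n=1$ gives $u^+=v^+=0$. Moreover, $0\leq u\leq v\leq\sigma^2$ and $nu\leq\sigma^2$.
\end{lemma}

The $y_h$ are thus bounded, and \eqref{eq:exact} applies.

\subsection{Fixed-size systems}

Let the size be a constant $n\geq1$, with gossips at rate $n\lambda_g$, replacements at rate $n\lambda_r$, and no other events. We recover \cite[Theorem 2]{MMGH}.

\begin{theorem}
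In this fixed-size system,
\[
\frac{d}{dt}\E X(t)
=\begin{pmatrix}-2\lambda_r&\lambda_r/n\\ \lambda_g&-\lambda_g-\lambda_r\end{pmatrix}\E X(t)
+\begin{pmatrix}\lambda_r/n\\ \lambda_r\end{pmatrix}\sigma^2 .
\]
\end{theorem}
\begin{proof}
Identity \eqref{eq:exact} reads $(\E X)'=\sum_hp_h\sum_\epsilon\lambda_\epsilon(y_{h\epsilon}-y_h)$. By Lemma~\ref{lem:events}, the inner sum is
\[
\lambda_g\begin{pmatrix}0\\u-v\end{pmatrix}
+\lambda_r\begin{pmatrix}-2u+(v+\sigma^2)/n\\ \sigma^2-v\end{pmatrix}.
\]
The result follows since $\sum_hp_h=1$ and $\sum_hp_hy_h=\E X$.
\end{proof}

\subsection{Varying-size systems}

Now let gossips, departures and arrivals occur at size $n$ with rates $n\lambda_g$, $n\lambda_d$ and $\lambda_a$, with no replacements. We recover \cite[Theorem 3]{MMGH}, in the integrated sense in which it is meant there. The initial size only needs a finite mean, in place of the finite support used in \cite{MMGH}.

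\begin{theorem}
In this varying-size system, if $\E n(0)<\infty$, then for all $0\leq t_1\leq t_2$,
\[
\E\Delta(t_2)-\E\Delta(t_1)
\leq\int_{t_1}^{t_2}\left(-\lambda_g\,\E\Delta(t)
+\E\left[\frac{\lambda_a}{n(t)+1}\right]\sigma^2\right)dt .
\]
\end{theorem}
\begin{proof}
The size increases only through arrivals, which have constant rate. Hence there is no explosion and $\E n(t)\leq\E n(0)+\lambda_at$. It follows that $W(t)=\lambda_a+(\lambda_g+\lambda_d)\E n(t)$ is locally bounded, so \eqref{eq:sum} applies.

Let $h\in\HH_n$ and $D=v-u$. By Lemma~\ref{lem:events}, a gossip changes $D$ by $-D/n$, a departure does not increase it, and an arrival gives
\[
D^+=\frac{n}{n+1}D+\frac{nu+n\sigma^2}{(n+1)^2}\leq D+\frac{\sigma^2}{n+1}.
\]
Therefore $\sum_{\epsilon:s_\epsilon=n}\lambda_\epsilon(D^+-D)\leq-\lambda_gD+\lambda_a\sigma^2/(n+1)$. This also holds for $n=0$, where $D=0$. Subtracting the first coordinate of \eqref{eq:sum} from the second and using \eqref{eq:series} gives the claim.
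\end{proof}

\section{Conclusions}

We have shown that the evolution theorem of \cite{MMGH} follows from differentiating a single series. The descriptors enter only through the discrete recursion \eqref{eq:recursion}, and time enters only through the scalar equations \eqref{eq:timing}. Since no error term involving two events has to be estimated, the assumption on rates within distance two disappears.

The argument relies on the rates depending on the state only through its size, as they do in \cite{MMGH}. The size could be replaced by any countable label that evolves in the same autonomous way, such as a finite interaction graph. Rates that depend on the values of the agents are not covered, because the law of the state given its history may then vary with time.

\appendix

\section{Effect of events}
\label{app:events}

\begin{proof}[Proof of Lemma~\ref{lem:events}]
Fix the values $x$ before the event. A gossip between $i$ and $k$ preserves the sum of the values and lowers the sum of their squares by $(x_i-x_k)^2/2$, whose mean over $i,k$ is $\MoS-\SqM$. For the arrival of a value $\xi$,
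\[
\E(n\bar x+\xi)^2=n^2\SqM+\sigma^2,
\qquad
\E(n\MoS+\xi^2)=n\MoS+\sigma^2 .
\]
For the departure of a uniformly chosen agent $i$,
\[
\E(n\bar x-x_i)^2=n(n-2)\SqM+\MoS,
\qquad
\E(n\MoS-x_i^2)=(n-1)\MoS .
\]
A replacement adds $\sigma^2$ to each of the last two expressions. Normalizing by the new size and integrating against $\nu_h$ gives the four updates.

The inequalities $0\leq u\leq v$ follow from $0\leq\SqM\leq\MoS$. We prove $v\leq\sigma^2$ and $nu\leq\sigma^2$ by induction on the history. Initially $nu=v=\sigma^2$ if $n\geq1$, and both quantities vanish whenever the system is empty. Each update clearly preserves $v\leq\sigma^2$, and a gossip leaves $nu$ unchanged. An arrival and a departure from $n\geq2$ give, respectively,
\[
(n+1)u^+=\frac{n\cdot nu+\sigma^2}{n+1}\leq\sigma^2,
\qquad
(n-1)u^+=\frac{(n-2)\,nu+v}{n-1}\leq\sigma^2 .
\]
A replacement is the composition of a departure and an arrival, so it preserves the bounds as well.
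\end{proof}

\end{document}
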